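# Random-Design Regression with Stochastically Bounded Symmetric Noises in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with responses in $\mathbf R^k$, when the noises are only known to be symmetric and to have norm above $\delta$ with probability at most $\alpha<1$. The norm is arbitrary, and it also measures the estimation error. For i.i.d. observations with a standardized design bounded by a constant, we prove that the minimax error at constant confidence is $\delta/((1-\alpha)\sqrt n)$, up to powers of $\log k$ and $\log n$. This holds once $n$ exceeds a multiple of $(1-\alpha)^{-2}\log n$, with no relation required between $n$ and $k$. By contrast, least squares can need $n$ of order $k$ to halve the error of a single observation. The proof passes through a two-sample shift problem with bounded noises, where symmetry is not needed. The estimate is explicit, but is not claimed to be computationally efficient. For fixed designs, we obtain the same dependence on $k$ with the slower rate $n^{-1/4}$.

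*Key words:* Multi-response Regression, Minimax Rate, General Norm, Hoeffding Decomposition

## 1 Introduction

How accurately can regression coefficients be estimated when one tail probability of the noise is given? Huo and Ni call noises *stochastically bounded* if $\mathrm P(|\text{noise}|>\delta)\le\alpha$. For scalar responses, they derive a least informative density and the associated M-estimate, named RSBN. In the location model, the corresponding error has order $\delta/((1-\alpha)\sqrt n)$.

The assumption makes equal sense when a response is a histogram, a sampled curve or a matrix. The absolute value is then replaced by whichever norm the accuracy of a measurement is stated in, and the estimate is wanted in that norm. Here the scalar theory gives little guidance. Averaging $n$ symmetric vectors of norm $\delta$ in $\mathbf R^k$ can leave an error close to $\delta$ until $n$ is comparable with $k$. To our knowledge, the best published guarantees that cover all norms have worst-case order $\delta\sqrt{k/n}$ (Section 5.1).

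We show that $\sqrt k$ can be replaced by a power of $\log k$, for every norm. For symmetric noises and a bounded random design, a vector response is thus no harder than a scalar one, up to logarithms. This remains true when $k$ is far larger than $n$, and when most of the observations are outliers.

The estimate starts from an average and corrects it in about $\log k$ rounds. Each round splits the current error into a part that is small in the given norm and a Euclidean remainder. It then estimates the remainder and subtracts it. Every round halves our bound on the remainder, while the costs of the rounds only add up.

Section 2 states the model and the results, and Section 3 proves them. Section 4 treats other noise models and designs. Section 5 discusses earlier work and open points, and Section 6 concludes.

## 2 Formulation and Main Theoretical Results

Fix a norm $\|\cdot\|$ on $\mathbf R^k$. We write $|\cdot|$ for Euclidean norms and $C$ for universal constants, whose value may change from line to line. The model is

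$$y_i=Xa_i+\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$

Here $X\in\mathbf R^{k\times m}$ is unknown, the pairs $(a_i,\varepsilon_i)\in\mathbf R^m\times\mathbf R^k$ are i.i.d., and the pairs $(a_i,y_i)$ are observed. The design satisfies

$$\mathrm E\,a_ia_i^{\top}=I_m,\qquad |a_i|^2\le M\ \text{ a.s.}\tag{2.2}$$

The target is $\theta=Xv$, for a given $v\in\mathbf R^m$ with $|v|=1$. The location model is the case $a_i=v=m=M=1$.

**Condition 2.1 (stochastically bounded symmetric noises).** *Given $a_i$, the vectors $\varepsilon_i$ and $-\varepsilon_i$ have the same law, and*

$$\mathrm P(\|\varepsilon_i\|>\delta\mid a_i)\le\alpha,$$

*where $\delta>0$ and $0\le\alpha<1$ are known.*

The noises need not have a density or any moment, and their coordinates may be dependent. We put $p=1-\alpha$.

**Theorem 2.2.** *Assume (2.2), Condition 2.1, and $n\ge CM^4p^{-2}\log(2n)$. There is a randomized estimate $\hat\theta$, which uses only the data, the norm and $v,\delta,\alpha,M$, such that for every $X$, with probability at least $0.9$,*

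$$\|\hat\theta-\theta\|\le CM^2\,\frac{\delta}{(1-\alpha)\sqrt n}\,\log^{7/2}(2k)\,\log^{1/2}(2n).\tag{2.3}$$

The main work lies in the following two-sample result.

**Theorem 2.3.** *Let $\xi$ have an unknown law $F$ on $\mathbf R^k$, with $\|\xi\|\le\delta$ a.s. Suppose that we observe $N$ copies of $\theta+\xi$ and $N$ copies of $\xi$, all independent. There is an estimate $\hat\theta$, which uses only the data, the norm and $\delta$, such that for all $N\ge1$, $\theta$ and $F$,*

$$\big(\mathrm E\|\hat\theta-\theta\|^2\big)^{1/2}\le C\,\frac{\delta\,\log^{7/2}(2k)}{\sqrt N}.\tag{2.4}$$

*The estimate is equivariant under translations of the first sample.*

The next result shows that, for bounded $M$, (2.3) is optimal in every norm up to the logarithms. It also shows that some power of $\log k$ is unavoidable.

**Proposition 2.4.** *For every estimate, there are $X$ and a noise law satisfying Condition 2.1 for which the following holds with probability at least $3/16$.*

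1. *For any norm and any design satisfying (2.2):* $\ \|\hat\theta-\theta\|\ge \dfrac{\delta}{2\pi(1-\alpha)\sqrt n}$.
2. *For the maximum norm in the location model:* $\ \|\hat\theta-\theta\|_\infty\ge\dfrac{\delta}{2\pi}\min\Big\{1,\sqrt{\dfrac{\log k}{n}}\Big\}$.

## 3 Regression Achieving the Minimax Rate up to Logarithms

The argument has the following parts.

- Units and offsets (Section 3.1): we fix the form of the two-sample estimate.
- One round of correction (Sections 3.2 and 3.3): we improve a given estimate.
- Iteration (Section 3.4): we obtain Theorem 2.3.
- Outliers and design (Sections 3.5 and 3.6): we reduce Theorem 2.2 to Theorem 2.3.
- Lower bounds (Section 3.7): we prove Proposition 2.4.

### 3.1 Units and Offsets

In Sections 3.1–3.4, we work in the setting of Theorem 2.3 and rescale so that $\delta=1$. Let $K$ be the closed unit ball of $\|\cdot\|$. By the theorem of John (1948), we can choose coordinates in which

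$$|x|\le\|x\|\le\sqrt k\,|x|\qquad\text{for all }x.\tag{3.5}$$

Distances to sets and projections onto sets are Euclidean. Set

$$R=\max\{2,\lceil\log_2k\rceil\},\quad \rho=1-\frac1R,\quad D=3R,\quad L=1000R,\quad b=1000(D+2T).\tag{3.6}$$

The integer $T\ge R$ is chosen in Section 3.4.

We call the copies of $\theta+\xi$ *shifted* observations, and the copies of $\xi$ *blank* observations. A *unit of length $l$* is a vector

$$u=(e,z),\qquad e=\xi_0,\qquad z=(\xi_0-\xi_j)_{1\le j\le l},$$

where $\xi_0,\dots,\xi_l$ are i.i.d. with law $F$. A unit formed from blank observations is seen in full. For a unit formed from the noises of shifted observations, we see $z$ and $\theta+e$.

From the shifted observations we form $T$ independent units $U_t=(e_t,z_t)$, and write $U=(U_1,\dots,U_T)$. They start with length $b$, and each round appends $b$ entries to every $z_t$. For any $T$-tuple $u$ of units, let $S(u)$ be the sum of their $e$-components.

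An *offset* is an $\mathbf R^k$-valued function $c(u)$ that depends on $u$ only through the $z$-components, and that is determined by the blank observations used so far. Thus $c(U)$ is observable. An offset gives the estimate

$$\hat\theta=\frac1T\Big(\sum_{t=1}^T(\theta+e_t)-c(U)\Big),\qquad\text{with}\qquad \hat\theta-\theta=\frac{S(U)-c(U)}{T}.\tag{3.7}$$

We say that $c$ has *quality* $(\lambda,\Delta)$ if

$$\mathrm E\,\mathrm{dist}^2\big(S(U)-c(U),\ \lambda K\big)\le\Delta.\tag{3.8}$$

The expectation is over both $U$ and the blank observations. All our offsets are continuous in these variables, which range over compact sets. So every quantity below is bounded.

To start, take $Tb$ blank observations $\xi'_{t,j}$ and put $c(U)=b^{-1}\sum_{t,j}(z_{t,j}+\xi'_{t,j})$. Writing $z_{t,j}=e_t-\xi_{t,j}$, we have

$$S(U)-c(U)=\frac1b\sum_{t,j}(\xi_{t,j}-\xi'_{t,j}).$$

The terms are independent and centered, and $|\xi|\le1$. Hence the Euclidean second moment is at most $2T/b\le1$.

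**Lemma 3.1.** *There is an offset of quality $(0,1)$.*

### 3.2 One Round of Correction

Let $c$ have quality $(\lambda,\Delta)$. Let $\nu$ be the law of a unit of the current length. We condition on the blank observations used so far, so that $c$ is a fixed function. A new offset is built in four steps.

**(1) The remainder.** For a $T$-tuple of units $u$ and for $\eta=(\eta_1,\dots,\eta_D)\in K^D$, define

$$x=S(u)-c(u)-\sum_{i=1}^D\eta_i,\qquad V(u,\eta)=x-\Pi(x),$$

where $\Pi$ is the projection onto $(\lambda+D)K$. Since $\sum_i\eta_i\in DK$,

$$|V(u,\eta)|\le\mathrm{dist}\big(S(u)-c(u),\ \lambda K\big).\tag{3.9}$$

Let $\bar V(u)$ be the mean of $V(u,\eta)$ when the $\eta_i$ are i.i.d. with law $F$. The vector $\sum_i\eta_i+\Pi(x)$ lies in the convex set $(\lambda+2D)K$. Therefore

$$\bar V=S-c-g,\qquad\text{where } g\text{ takes values in }(\lambda+2D)K.\tag{3.10}$$

**(2) Resampling.** For each $t$, let $\hat\nu_t$ be the empirical law of $L$ fresh blank units. Write $[u_t]$ for the point mass at $u_t$, and define

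$$(\hat Pf)(u)=\int f\ d\bigotimes_{t=1}^T\big(\rho\,[u_t]+(1-\rho)\,\hat\nu_t\big).$$

We need three properties of $\hat P$.

- The function $\hat Pc$ is an offset.
- We have $\hat PS=\rho S+h$, where $h=(1-\rho)\sum_t\int e\,d\hat\nu_t$ is observable.
- The function $\hat Pg$ takes values in $(\lambda+2D)K$, because $\hat P$ is an average.

**(3) Estimating the remainder.** For each $t$, take $b$ fresh shifted observations, and let $\hat G_t$ be the empirical law of their noises $\xi_{t,j}$. Append the observable differences $e_t-\xi_{t,j}$ to $z_t$. Until the round ends, $U_t$ denotes the unit without these new entries.

From fresh blank observations, form the following empirical laws:

- $\hat\nu'_t$, from $L$ units, for each $t\le T$;
- $\hat G'_t$, from $b$ observations, for each $t\le T$;
- $\hat F_i$, from $b$ observations, for each $i\le D$.

Define the signed measures

$$\hat Q_t=[U_t]\otimes\hat G_t-\hat\nu'_t\otimes\hat G'_t.$$

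Let $A=\{t_1<\dots<t_d\}\subset\{1,\dots,T\}$, with $0\le d\le D$. Define $Z_A$ by integrating $V(u,\eta)$ as follows:

- the pair $(u_{t_i},\eta_i)$ against $\hat Q_{t_i}$, for $i\le d$;
- the variable $u_t$ against $\hat\nu_t$, for $t\notin A$;
- the variable $\eta_i$ against $\hat F_i$, for $i>d$.

Finally, set

$$\hat V=\sum_{|A|\le D}\rho^{|A|}Z_A.$$

Neither $e_t$ nor $\hat G_t$ is observed, and yet $\hat V$ is observable. Indeed, $V$ depends on a pair $(u_t,\eta_i)$ only through $z_t$ and $e_t-\eta_i$. Under $[U_t]\otimes\hat G_t$, the difference $e_t-\eta_i$ runs through the entries just appended to $z_t$. All the other measures come from blank observations. So $\hat V$ is an offset for the lengthened units.

**(4) Update.** The new offset is

$$c^+=\rho^{-1}\big(\hat Pc-h+\hat V\big).$$

Applying $\hat P$ to (3.10) gives

$$\rho\,(S-c^+)=\big(\hat P\bar V-\hat V\big)+\hat Pg.\tag{3.11}$$

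### 3.3 Accuracy of One Round

We bound the first term on the right of (3.11), keeping the conditioning of Section 3.2.

Under $\nu^{\otimes T}\otimes F^{\otimes D}$, the function $V$ has the orthogonal decomposition of Hoeffding (1948),

$$V=\sum_{B\subset\{1,\dots,T\}}\ \sum_{I\subset\{1,\dots,D\}}V_{B,I}.$$

The term $V_{B,I}$ depends only on $(u_t)_{t\in B}$ and $(\eta_i)_{i\in I}$, and has mean zero in each of these variables. Put

$$q_{B,I}=\int|V_{B,I}|^2,\qquad q=\sum_{B,I}q_{B,I}=\int|V|^2.$$

We have $\bar V=\sum_BV_{B,\emptyset}$. Define

$$H=\sum_B\rho^{|B|}V_{B,\emptyset}(U),\qquad H_D=\sum_{|B|\le D}\rho^{|B|}V_{B,\emptyset}(U).$$

Given $U$, the measures $\hat\nu_t$, $\hat F_i$ and $\hat Q_t$ are independent. Their means are $\nu$, $F$ and $([U_t]-\nu)\otimes F$. It follows that

$$\mathrm E[\hat P\bar V(U)\mid U]=H,\qquad \mathrm E[Z_A\mid U]=V_{A,\emptyset}(U),\qquad \mathrm E[\hat V\mid U]=H_D.\tag{3.12}$$

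By orthogonality,

$$\mathrm E|H-H_D|^2\le\rho^{2D}q\le e^{-6}q\le\frac q{400}.$$

Appendix A proves the two variance bounds

$$\mathrm E|\hat P\bar V(U)-H|^2\le\frac q{500},\qquad \mathrm E|\hat V-H_D|^2\le\frac q{250}.\tag{3.13}$$

Since $400^{-1/2}+500^{-1/2}+250^{-1/2}<1/4$, the triangle inequality gives

$$\mathrm E|\hat P\bar V(U)-\hat V|^2\le q/16.$$

Now remove the conditioning. The units $U_t$ are independent of the blank observations, so (3.8) and (3.9) give $\mathrm Eq\le\Delta$. Using (3.11) and $\rho\ge1/2$, we arrive at the following lemma.

**Lemma 3.2.** *If $c$ has quality $(\lambda,\Delta)$, then $c^+$ has quality $\big((\lambda+2D)/\rho,\ \Delta/4\big)$.*

### 3.4 Iteration and Sample Size

Start from Lemma 3.1 and run $R$ rounds. The final offset has quality $(\lambda,4^{-R})$, where

$$\lambda=2D\sum_{j=1}^R\rho^{-j}\le8DR=24R^2,$$

because $\rho^R\ge1/4$. By (3.5), every $x$ satisfies $\|x\|\le\lambda+\sqrt k\,\mathrm{dist}(x,\lambda K)$. Also $\sqrt k\,2^{-R}\le1$. So the estimate (3.7) satisfies

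$$\big(\mathrm E\|\hat\theta-\theta\|^2\big)^{1/2}\le\frac{24R^2+1}{T}.\tag{3.14}$$

We have used $T\big(1+(R+1)b\big)$ shifted observations. The number of blank observations is at most

$$Tb+R\big[\,2TL(Rb+1)+(T+D)b\,\big].$$

Since $T\ge R$, we have $b\le5000T$. Both counts are therefore at most $C_0R^3T^2$, for a universal constant $C_0$.

Take $T=\lfloor\sqrt{N/(C_0R^3)}\rfloor$. If $T\ge R$, then (3.14) is at most $CR^{7/2}/\sqrt N$. If $T<R$, then $N<C_0R^5$, and we output a single shifted observation. Its error is at most $1\le CR^{5/2}/\sqrt N$.

In both cases the estimate is translation equivariant. Since $R\le C\log(2k)$, Theorem 2.3 is proved.

### 3.5 A Pilot Estimate

We return to model (2.1), again with $\delta=1$. Given $0<\tau\le1/2$, we construct an estimate whose error is bounded with probability $1-\tau$. The number of rows that it uses does not depend on $k$.

For the analysis, we enlarge the probability space and *mark* rows independently, in such a way that marked rows have $\|\varepsilon_i\|\le1$ and $\mathrm P(i\text{ is marked}\mid a_i)=p$. Condition 2.1 makes this possible. The marks are independent of the design.

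**Candidates.** Let $r=\lceil16M^2\rceil$ and $n_1=\lceil Crp^{-1}\log(2/\tau)\rceil$. Call a set $G$ of $r$ among the first $n_1$ rows *regular* if $\sum_{i\in G}a_ia_i^\top\succeq(r/2)I_m$.

For a regular set, let $\theta_G=\sum_{i\in G}w_iy_i$ be the least squares estimate of $\theta$. Then $\sum w_i^2\le2/r$, so $\sum|w_i|\le\sqrt2$. If all noises in $G$ have norm at most $1$, then $\|\theta_G-\theta\|\le\sqrt2$.

For $r$ i.i.d. rows, the expected squared Frobenius norm of $r^{-1}\sum a_ia_i^\top-I_m$ is at most $M^2/r\le1/16$. So they form a regular set with probability at least $3/4$. By the Chernoff bound, the first $n_1$ rows include $r\lceil\log(4/\tau)\rceil$ marked rows with probability at least $1-\tau/4$. Split these into groups of size $r$. It follows that, with probability at least $1-\tau/2$,

(a) some regular set $G^*$ satisfies $\|\theta_{G^*}-\theta\|\le\sqrt2$.

**Comparisons.** For every ordered pair $G,G'$ of regular sets, choose $\phi\in\mathbf R^k$ of dual norm one with

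$$\phi^\top(\theta_G-\theta_{G'})=\|\theta_G-\theta_{G'}\|.$$

We take $\phi$ to be a measurable function of $\theta_G-\theta_{G'}$. There are at most $n_1^{2r}$ such vectors.

Take $J=\lceil8\log(2n_1^{2r}/\tau)\rceil$ fresh blocks of $n_2=\lceil513M^2/p^2\rceil$ rows. In each block, regress $\phi^\top y_i$ on $a_i$ by Huber's M-estimate with threshold $2$. Appendix B shows that, with probability at least $3/4$, every minimizer is within Euclidean distance $1$ of $X^\top\phi$. By Hoeffding's inequality, this fails in half or more of the blocks with probability at most $e^{-J/8}$. Hence, with probability at least $1-\tau/2$,

(b) for every chosen $\phi$, all minimizers are within distance $1$ of $X^\top\phi$ in more than half of the blocks.

Let $\hat\beta$ denote the shortest minimizer in a block, and let $t_\phi$ be the median of $v^\top\hat\beta$ over the blocks. On (b), we have $|t_\phi-\phi^\top\theta|\le1$.

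Let $\Theta(y)$ be a candidate $\theta_G$ that minimizes $\max_\phi|\phi^\top\theta_G-t_\phi|$. Put $\Theta(y)=0$ if there is no candidate. On (a) and (b), this minimum is at most $1+\sqrt2$. Use the vector $\phi$ attached to the selected set and $G^*$. It gives

$$\|\Theta(y)-\theta\|\le2(1+\sqrt2)+\sqrt2<7.$$

Let $\mathcal G$ be the set of values of $(a_i,\varepsilon_i)_i$ for which (a) and (b) hold. This set does not depend on $X$. So on $\mathcal G$, the last bound holds for all $X$ simultaneously.

**Symmetrization.** Let $\hat X$ be the least squares fit on all the rows used, and let $\sigma$ be an independent random sign. Define

$$\tilde\theta=\hat Xv+\sigma\,\Theta\big((\sigma(y_i-\hat Xa_i))_i\big).$$

Suppose that $(a_i,\sigma\varepsilon_i)_i\in\mathcal G$. By symmetry, this has probability at least $1-\tau$. The design then has full rank, and $Y=\hat X-X$ is linear in the noises. The argument of $\Theta$ is $(-\sigma Ya_i+\sigma\varepsilon_i)_i$, which is a data set with coefficient matrix $-\sigma Y$. Hence

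$$\tilde\theta-\theta=\sigma\big[\Theta\big((-\sigma Ya_i+\sigma\varepsilon_i)_i\big)+\sigma Yv\big]$$

has norm at most $7$.

Let $\zeta$ equal $\tilde\theta-\theta$ on this event and $0$ elsewhere. The map $(\sigma,\varepsilon)\mapsto(-\sigma,-\varepsilon)$ preserves the joint law and the event, and it changes the sign of $\zeta$. Counting the $n_1+Jn_2$ rows, we obtain the next lemma.

**Lemma 3.3.** *Under (2.2) and Condition 2.1, there is an estimate $\tilde\theta$ based on $n_0\le CM^4p^{-2}\log(2M/(p\tau))$ rows with the following property. With probability at least $1-\tau$, its error equals a symmetric random vector $\zeta$ that satisfies $\|\zeta\|\le7\delta$ a.s.*

### 3.6 From Regression to Two Samples

Take $\tau=1/(20n)$. The assumption on $n$ in Theorem 2.2 implies $M/p\le n$. Therefore $n_0\le CM^4p^{-2}\log(2n)$, and $N=\lfloor n/(4n_0)\rfloor\ge1$.

Compute $4N$ pilot estimates on disjoint sets of rows. With probability at least $0.95$, they equal $\theta+\zeta_j$, where the $\zeta_j$ are i.i.d., symmetric and bounded by $7\delta$.

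Arrange the pilot estimates in $2N$ pairs. Take half-sums in the first $N$ pairs and half-differences in the others. By symmetry, $(\zeta_1+\zeta_2)/2$ and $(\zeta_1-\zeta_2)/2$ have the same law $F$. So, outside an event of probability $0.05$, the two resulting samples coincide with samples of the kind required by Theorem 2.3.

Apply the estimate of that theorem to them. By (2.4) and Markov's inequality, its error is at most $C\delta\log^{7/2}(2k)/\sqrt N$ with probability at least $0.9$. This is (2.3), and Theorem 2.2 is proved.

### 3.7 Lower Bounds

We use the density $f_w(x)=w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$. It is the limit, as $\alpha\to0$, of the least informative density in Huo and Ni. Since $\int((\sqrt{f_w})')^2=\pi^2/(4w^2)$, its Hellinger affinity with a translate satisfies

$$\int\sqrt{f_w(x)f_w(x-s)}\,dx\ge1-\frac{\pi^2s^2}{8w^2}.\tag{3.15}$$

Affinities multiply over independent observations. By the Cauchy–Schwarz inequality, any test between two laws has average error probability at least one quarter of their squared affinity.

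For part 1, fix $x_0$ with $\|x_0\|=1$. Let the noise be $x_0$ times a variable with density $f_w$, independent of the design, where $w=\delta/p$. This density is even and decreases in $|x|$, so Condition 2.1 holds.

Compare $X=0$ with $X=s\,x_0v^\top$, where $s=w/(\pi\sqrt n)$. Since $\mathrm E(v^\top a_i)^2=1$, the squared affinity of the two samples is at least $(1-1/(8n))^{2n}\ge3/4$. An estimate with error below $s/2$ identifies $X$. Part 1 follows.

For part 2, let the noise have i.i.d. coordinates with density $f_\delta$. Put $\kappa=\min\{1,(\log k)/n\}$ and $s=\delta\sqrt\kappa/\pi$. Draw $\theta$ uniformly from $\{0,s\}^k$.

In each coordinate, the squared affinity is at least $(1-\kappa/8)^{2n}\ge e^{-n\kappa/2}\ge k^{-1/2}$. The coordinates are independent, so any rule recovers $\theta$ with probability at most

$$\big(1-k^{-1/2}/4\big)^k\le e^{-1/4}<13/16.$$

An estimate with error below $s/2$ recovers $\theta$. This proves Proposition 2.4.

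## 4 Other Noise Models and Designs

### 4.1 Known Noise Law

Let $y_i=\theta+\xi_i$, $i\le N$, where the $\xi_i$ are i.i.d. with a known, compactly supported law $F$. Pitman's estimate is

$$\hat\theta_P=y_1-\mathrm E[\xi_1\mid\xi_1-\xi_2,\dots,\xi_1-\xi_N].$$

Blank observations can now be simulated. By equivariance, the error of the estimate in Theorem 2.3 is $\xi_1$ minus a function of the differences and the blank observations. Subtracting its conditional mean given these variables yields $\hat\theta_P-\theta$. By Jensen's inequality, this at most doubles the left side of (2.4). So a single estimate serves all norms at once.

**Corollary 4.1.** *For every compactly supported $F$ and every norm on $\mathbf R^k$,*

$$\big(\mathrm E\|\hat\theta_P-\theta\|^2\big)^{1/2}\le\frac{C\log^{7/2}(2k)}{\sqrt N}\ \max_{x\in\operatorname{supp}F}\|x\|.$$

### 4.2 Asymmetric Noises

Suppose that $\varepsilon_i$ is independent of $a_i$ and that $\mathrm P(\|\varepsilon_i\|>\delta)\le\alpha$, without symmetry. Suppose also that $\mathrm{Cov}(a_i)=I_m$ and $|a_i-\mathrm Ea_i|^2\le M$. Take differences of disjoint pairs of rows and divide them by $\sqrt2$. The new rows satisfy (2.2) and Condition 2.1, with modified parameters.

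**Corollary 4.2.** *Under these assumptions, Theorem 2.2 holds with $(n,M,\delta,1-\alpha)$ replaced by $(\lfloor n/2\rfloor,\,2M,\,\sqrt2\,\delta,\,(1-\alpha)^2)$.*

### 4.3 Fixed Designs

Let the $a_i$ be deterministic, with $n^{-1}\sum a_ia_i^\top=I_m$ and $|a_i|^2\le M$. Let the noises be independent and satisfy Condition 2.1, with possibly different laws.

Draw $n'=\lfloor\sqrt n/4\rfloor$ indices uniformly with replacement. If each repeated index received a fresh noise, the resulting rows would be i.i.d. and would satisfy (2.2) and Condition 2.1. A repetition occurs with probability at most $1/32$.

**Corollary 4.3.** *For such a design, Theorem 2.2 holds with $n$ replaced by $n'$, in both the assumption and the bound, and with $0.9$ replaced by $0.86$.*

## 5 Discussion

### 5.1 Our Estimate vs. Least Squares and Robust Means

Consider the location model with the $\ell_1$ norm. Let the noise be $\pm\delta$ times a uniformly chosen coordinate vector, with a random sign. Condition 2.1 holds with $\alpha=0$.

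A noise whose coordinate is not repeated contributes $\delta/n$ to the error of the sample mean. So least squares has expected error at least $\delta(1-n/k)$. Moreover, with probability at least $1-n^2/(2k)$, no coordinate is repeated. In that case every point in the affine hull of the data has error at least $\delta$, so no reweighting of the observations helps. This particular norm can be handled coordinate by coordinate, but a general norm offers no such basis.

The closest earlier result for general norms is Theorem 1 of Lugosi and Mendelson (2019), which concerns mean estimation under a finite covariance. Its bound contains the term $\mathrm E\|G\|/\sqrt n$, where $G$ is Gaussian with the covariance of the noise. In the example, this term equals $\delta\sqrt{2k/(\pi n)}$. Their theorem does not assume symmetry. For us, symmetry is what supplies the blank observations.

### 5.2 Other Theoretical Results

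For scalar location, the minimax variance over symmetric laws with a prescribed mass in an interval goes back to Sacks and Ylvisaker (1972), following Huber (1964). For scalar regression, the factor $1/(1-\alpha)$ and the argument in Appendix B are known; see d'Orsi, Novikov, and Steurer (2021).

For vector observations, Minsker (2015) uses the geometric median in Banach spaces to raise the confidence of given estimates. Novikov, Steurer, and Tiegel (2023) treat symmetric noises without moments, under Euclidean loss and a product-type or elliptical structure. Aden-Ali et al. (2026) determine the minimax risk in $\ell_p$ norms under identity covariance.

Several of our ingredients are borrowed.

- Estimating a function degree by degree with U-statistics is the idea of higher order influence functions (Robins, Li, Tchetgen, and van der Vaart, 2008).
- Resampling contracts every norm and damps high degrees in a Euclidean norm. Playing these two facts against each other underlies Pisier's logarithmic bound for the Rademacher projection (Pisier, 1989).
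- The pilot estimate combines minimum distance selection in the manner of Yatracos (1985) with the median device of Nemirovsky and Yudin (1983).

The step that we believe to be new is the round of Section 3.2. There, the $D$ extra noises that make the remainder observable are absorbed by enlarging the ball, and the radius grows only polynomially in the number of rounds.

### 5.3 What Is Not Proved

The best power of $\log k$ lies between $1/2$ and $7/2$, and we have not determined it. We make no claim that the factors $M^2$ and $\log^{1/2}(2n)$ in (2.3) are needed. For general fixed designs, we have only the rate $n^{-1/4}$. Finally, the estimate involves very large finite sums, and we do not know a polynomial-time version.

## 6 Conclusion

For symmetric noises and a bounded, standardized random design, one tail probability of the norm of the noise suffices for estimation at the scalar minimax rate, up to logarithms. This holds in every norm on $\mathbf R^k$. For fixed $\alpha$, $M$ and relative accuracy, a sample size polylogarithmic in $k$ is enough, whereas least squares can require a sample size linear in $k$.

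## A Details for Proving (3.13)

It suffices to treat one coordinate of $V$ at a time.

**One variable.** For $f\in L_2(\nu)$,

$$\mathrm E\Big(\int f\,d\hat\nu_t\Big)^2=\Big(\int f\,d\nu\Big)^2+\frac1L\operatorname{Var}_\nu f,$$

$$\mathrm E\Big(\int f\,d\big(\rho[U_t]+(1-\rho)\hat\nu_t\big)\Big)^2=\Big(\int f\,d\nu\Big)^2+\Big(\rho^2+\frac{(1-\rho)^2}L\Big)\operatorname{Var}_\nu f.$$

The first formula also holds for $\hat F_i$, with $(F,b)$ in place of $(\nu,L)$.

Next, let $f\in L_2(\nu\otimes F)$ have Hoeffding components $f_{00}$, $f_{10}(u)$, $f_{01}(\eta)$ and $f_{11}(u,\eta)$. The measure $\hat Q_t$ annihilates the constant $f_{00}$. Its two parts, applied to the other three components, give six mutually orthogonal variables. Hence

$$\mathrm E\Big(\int f\,d\hat Q_t\Big)^2=\Big(1+\frac1L\Big)\int f_{10}^2+\frac2b\int f_{01}^2+\frac1b\Big(1+\frac1L\Big)\int f_{11}^2.$$

**Products.** Each of these quadratic forms is diagonal in the Hoeffding decomposition. For a product of independent random measures, the second moment form is the tensor product of the individual forms.

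This is immediate for product functions, by independence and polarization. It extends to all of $L_2$ by density. The extension is justified because each integral is a finite linear combination of evaluations at random points, and each of these points has the underlying product law.

**A numerical bound.** Put $\gamma=\rho^2+2/L$. Since $\rho-\rho^2\ge1/(2R)$, we have $\gamma\le\rho$. Also $j\rho^{j-1}\le\sum_{i\ge0}\rho^i=R$. So for all integers $j\ge0$,

$$0\le\gamma^j-\rho^{2j}\le\frac2L\,j\rho^{j-1}\le\frac1{500}.\tag{A.1}$$

**The first bound.** By (3.12), the product rule and (A.1),

$$\mathrm E|\hat P\bar V(U)-H|^2=\sum_B\Big[\Big(\rho^2+\frac{(1-\rho)^2}L\Big)^{|B|}-\rho^{2|B|}\Big]q_{B,\emptyset}\le\frac q{500}.$$

**The second bound.** When we do not condition on $U$, the measures $\hat Q_t$, $\hat\nu_t$ and $\hat F_i$ are still independent, and each $\hat Q_t$ has mean zero. If $t\in A\setminus A'$, then $Z_A$ is linear in $\hat Q_t$, while $Z_{A'}$ does not involve $\hat Q_t$. So the $Z_A$ are mutually orthogonal. By (3.12),

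$$\mathrm E|\hat V-H_D|^2=\sum_{|A|\le D}\rho^{2|A|}\big(\mathrm E|Z_A|^2-q_{A,\emptyset}\big).\tag{A.2}$$

By the product rule, $\mathrm E|Z_A|^2=\sum_{B,I}\omega(A,B,I)\,q_{B,I}$. For $A=\{t_1<\dots<t_d\}$, the weight $\omega(A,B,I)$ is the product of the following nonnegative factors.

- Each $t\notin A$ contributes $1$ if $t\notin B$, and $1/L$ if $t\in B$.
- Each $i>d$ contributes $1$ if $i\notin I$, and $1/b$ if $i\in I$.
- Each $i\le d$ with $i\notin I$ contributes $0$ if $t_i\notin B$, and $1+1/L$ if $t_i\in B$.
- Each $i\le d$ with $i\in I$ contributes at most $2/b$.

Summing over $I$ gives

$$\sum_I\omega(A,B,I)\le\Omega(A,B):=\Big(1+\frac1b\Big)^D\Big(1+\frac1L+\frac2b\Big)^{|A\cap B|}\Big(\frac2b\Big)^{|A\setminus B|}\Big(\frac1L\Big)^{|B\setminus A|}.$$

Since $\omega(A,A,\emptyset)\ge1$, every $q_{B,I}$ has a nonnegative coefficient in each term of (A.2). We may therefore replace $q_{B,I}$ by the larger number $q_B=\sum_{I'}q_{B,I'}$. Since $\Omega(A,A)\ge1$, we may then extend the sum to all $A\subset\{1,\dots,T\}$. This gives

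$$\mathrm E|\hat V-H_D|^2\le\sum_Bq_B\Big[\sum_A\rho^{2|A|}\Omega(A,B)-\rho^{2|B|}\Big].$$

The inner sum factorizes:

$$\sum_A\rho^{2|A|}\Omega(A,B)=\Big(1+\frac1b\Big)^D\Big(\frac1L+\rho^2\Big(1+\frac1L+\frac2b\Big)\Big)^{|B|}\Big(1+\frac{2\rho^2}b\Big)^{T-|B|}.$$

The base of the middle factor is at most $\gamma(1+2/b)$. By (3.6), the whole expression is thus at most

$$e^{(D+2T)/b}\gamma^{|B|}=e^{1/1000}\gamma^{|B|}\le\gamma^{|B|}+\frac1{500}.$$

By (A.1), each bracket is at most $1/250$. Since $\sum_Bq_B=q$, the second bound in (3.13) follows. □

## B A Lemma on Huber's Estimate for Section 3.5

Let $\ell(x)=x^2/2$ for $|x|\le2$, and $\ell(x)=2|x|-2$ otherwise.

**Lemma B.1.** *Assume (2.2) and Condition 2.1 with $\delta=1$. Fix $\phi$ of dual norm one, and let $n_2>512M^2/p^2$. With probability at least $3/4$, every minimizer of $\beta\mapsto\sum_{i\le n_2}\ell(\phi^\top y_i-a_i^\top\beta)$ is within distance $1$ of $\beta_0=X^\top\phi$.*

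**Proof.** The gradient at $\beta_0$ is $-\sum_i\ell'(\phi^\top\varepsilon_i)a_i$. Its terms are independent, are centered by symmetry, and have squared length at most $4M$. So its length is at most $\sqrt{32Mn_2}$ with probability at least $7/8$.

The sum of $a_ia_i^\top$ over the marked rows has mean $pn_2I_m$. Its expected squared Frobenius deviation is at most $pn_2M^2$. So it dominates $(pn_2/2)I_m$ with probability at least $1-4M^2/(pn_2)\ge7/8$.

Suppose that both events hold, and let $|\beta-\beta_0|=M^{-1/2}$. The residuals of the marked rows stay in $[-2,2]$, where $\ell$ is quadratic. The other terms are convex, so they lie above their tangents at $\beta_0$. Hence the objective at $\beta$ exceeds its value at $\beta_0$ by at least

$$\frac{pn_2}{4M}-\sqrt{32n_2}>0.$$

By convexity, every minimizer satisfies $|\beta-\beta_0|<M^{-1/2}$. Finally, (2.2) gives $M\ge m\ge1$. □

## References

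[1] Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G., Zhivotovskiy, N., 2026. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

[2] d'Orsi, T., Novikov, G., Steurer, D., 2021. Consistent regression when oblivious outliers overwhelm. In: *Proceedings of the 38th International Conference on Machine Learning*.

[3] Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

[4] Huber, P. J., 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

[5] Huo, X., Ni, X. RSBN: Regression with stochastically bounded noises. Manuscript, Georgia Institute of Technology.

[6] John, F., 1948. Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant*. Interscience, 187–204.

[7] Lugosi, G., Mendelson, S., 2019. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175, 957–973.

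[8] Minsker, S., 2015. Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2308–2335.

[9] Nemirovsky, A. S., Yudin, D. B., 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[10] Novikov, G., Steurer, D., Tiegel, S., 2023. Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

[11] Pisier, G., 1989. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

[12] Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. In: *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 335–421.

[13] Sacks, J., Ylvisaker, D., 1972. A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* 43, 1068–1075.

[14] Yatracos, Y. G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.
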